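\documentclass{amsart}

\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\D}{{\mathscr D}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title[The noise in pairwise comparisons]{What the noise in pairwise sequence comparisons reveals about rate variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel showed that two different trees, with different gamma distributions of rates across sites, can predict the same frequencies of site patterns for every pair of taxa. An observed table of pairwise comparisons also contains sampling noise, and we ask whether the noise in one table can tell such trees apart. Under the equal input model it can. With $n$ taxa and $N$ sites, any two trees with the same predictions are separated by an explicit test whose error probability is $O(1/N+1/n^2)$, provided the evolutionary distances stay away from zero and infinity. The taxa are essential: for fixed $n$, the error of the best pairwise test has a strictly positive limit as $N\to\infty$. We also determine how well the shape parameter can be estimated from pairwise comparisons of long sequences on an unknown tree: the best worst-case mean square error has order exactly $1/n^2$. Finally, on a large clock-like tree the noise determines an arbitrary distribution of rates, even though the expected table is compatible with every gamma distribution.
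\end{abstract}
\maketitle

\section{Introduction}

Distance-based methods in phylogenetics begin by replacing an alignment with a table that records, for each pair of taxa, the frequencies of the pairs of states. When sites evolve at different rates, this reduction has a cost. Steel \cite{ste} proved that under the equal input model, which includes the Jukes--Cantor model, any two gamma shape parameters can give the same expected table on topologically different trees. If the branch lengths are clock-like, the expected table is even compatible with every shape parameter. The usual explanation, due to Felsenstein (\cite{fel}, p.~175), is that a method comparing two rodents does not know which sites changed among the primates.

These are statements about the expectation of the table. In this paper we ask whether the \emph{observed} table contains the missing information. Its entries are averages over the same sites, so their errors are correlated, and the correlations depend on the distribution of rates. Only one table is observed, but it has of order $n^2$ entries, and these might serve as replicates.

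We show that they do. Take two rodents that are equally distant from two primates, and form the alternating sum of the four comparisons between the groups. Its expectation is zero. A site contributes to it only if the rodents differ there and the primates differ there too. Its variance therefore measures how often changes in the two groups fall at the same sites, which is the information thought to be lost. We prove that such sums are plentiful whenever the expected table leaves the shape parameter in doubt. Averaging their squares estimates the shape with mean square error $O(1/N+1/n^2)$, and neither term can be improved. Roughly speaking, a table on $n$ taxa is worth up to $n^2$ sites of a full alignment.

Before giving details we describe the closest earlier work. Baake \cite{baa} found trees with equal expected tables in a model with invariable sites. Allman, An\'e and Rhodes \cite{all} showed that three-way comparisons identify the shape parameter for DNA data. Wu and Susko \cite{wu} showed that the expected table identifies it for generic reversible rate matrices. They require two distinct non-zero eigenvalues, which the equal input model does not have. Mossel and Roch \cite{mos} handled general rate distributions on large trees by using many disjoint pairs of taxa to estimate the rate of each site; this needs the alignment itself. Roch \cite{roc} exploited correlations within a distance matrix, for the different purpose of reconstructing trees from short sequences without rate variation.

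Some of our tools are borrowed. Differences between related taxa go back to Felsenstein's contrasts \cite{fel85}. In population genetics, the dispersion of a single sample covariance matrix is used to estimate an effective number of markers \cite{pat}. Our statistics adapt the cycle estimators of Li, Nguyen and Woodruff \cite{li} and Kong and Valiant \cite{kon}, who treated data matrices with independent rows. Here the rows are taxa, and they are dependent.

\section{Definitions and observations}

Let $X$ be a set of $n$ taxa, with aligned sequences of length $N$ over $r$ states. As in \cite{ste}, we use the equal input model with a known, strictly positive vector $\pi$ of state frequencies, and write $\gamma=1-\sum_\mu\pi_\mu^2$. Throughout, we assume that $r\geq 3$, or that $r=2$ and $\pi$ is uniform. Unless stated otherwise, trees are binary and have strictly positive branch lengths. The length of the path between taxa $a$ and $b$ is $l_{ab}$.

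Sites are independent. Site $s$ draws a rate $\xi_s$ from a distribution $\D$ on $[0,\infty)$ with mean $1$. Along an edge of length $l$, its state is kept with probability $e^{-\xi_s l/\gamma}$ and is otherwise redrawn from $\pi$. The process is stationary, and $\sigma_s(v)$ denotes the state at a point $v$ of the tree. The function $\phi_\D(l)=\EE e^{-\xi l/\gamma}$ is strictly decreasing. For the gamma distribution with shape $k$ it is
$$\phi_k(l)=\Big(1+\frac{l}{k\gamma}\Big)^{-k}.$$

Let $\hat J_{ab}$ be the $r\times r$ matrix whose $\mu\nu$--entry is the proportion of sites at which $a$ has state $\mu$ and $b$ has state $\nu$. The \emph{table} $\hat J$ is the collection of these matrices. A \emph{pairwise method} is any function of $\hat J$, $N$ and $\pi$. The expected table $J$ is given by
$$J_{ab}=u_{ab}\,{\rm diag}(\pi)+(1-u_{ab})\pi\pi^{\top},\qquad u_{ab}=\phi_\D(l_{ab}).$$
The estimate $\hat u_{ab}=1-(1-\tr\hat J_{ab})/\gamma$ of $u_{ab}$ is unbiased, with variance at most $1/(4\gamma^2N)$.

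A symmetric function $\tau$ on pairs of distinct taxa satisfies the \emph{four-point condition} if, for any distinct $a,b,c,d$, the two largest of
$$\tau_{ab}+\tau_{cd},\qquad \tau_{ac}+\tau_{bd},\qquad \tau_{ad}+\tau_{bc}$$
are equal. Under gamma rates this holds for $u_{ab}^{-1/k}=1+l_{ab}/(k\gamma)$.

Two distinct parameter sets $(\T,l,k)$ and $(\T',l',k')$ are \emph{confounded} if they have the same $J$. In that case $k\neq k'$, since $J$ and $k$ determine the distances and hence the tree. Theorem 3.1 of \cite{ste} provides confounded pairs with $\T\neq\T'$ for every $\T$ with $n\geq4$ and all $k\neq k'$. Lemma 3.3 of \cite{ste} provides them on any clock-like tree: to change the shape from $k$ to $\kappa$, move each vertex at height $h$ above the leaves to height
\begin{equation}\label{height}
\tfrac12\phi_\kappa^{-1}(\phi_k(2h)).
\end{equation}

Our key definition is the following. A list $(a_1,b_1),\ldots,(a_m,b_m)$ of $2m$ distinct taxa is \emph{balanced} if
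$$u_{a_jc}=u_{b_jc}\quad\text{whenever $c\in\{a_i,b_i\}$ and $i<j$.}$$
This is a property of $J$ alone, so confounded parameter sets have the same balanced lists. Every clock-like tree has a balanced list of $\lfloor n/2\rfloor$ pairs: put a cherry of the rooted tree last, delete its two leaves, and repeat. For a balanced list we write $l_i=l_{a_ib_i}$ and $u_i=u_{a_ib_i}$. For $i\neq j$, the matrix
$$D_{ij}=\hat J_{a_ia_j}-\hat J_{a_ib_j}-\hat J_{b_ia_j}+\hat J_{b_ib_j}$$
has expectation zero, and so it consists entirely of noise.

To measure this noise we fix a symmetric $r\times r$ matrix $Q$ with
\begin{equation}\label{Q}
Q\pi=0\quad\text{and}\quad Q_{\mu\mu}=1\text{ for all }\mu.
\end{equation}
For uniform $\pi$, take all off-diagonal entries equal to $-1/(r-1)$. For $r\geq3$ and any $\pi$, direct summation shows that we may take
$$Q_{\mu\nu}=-\frac{1}{(r-2)\pi_\mu\pi_\nu}\Big(\pi_\mu^2+\pi_\nu^2-\frac{1-\gamma}{r-1}\Big)\qquad(\mu\neq\nu).$$
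For $2\leq p\leq m$, define
\begin{equation}\label{S}
S_p=\frac{N^{p-1}}{2^p\binom mp}\sum_{i_1<\cdots<i_p}\tr\big(D_{i_1i_2}QD_{i_2i_3}Q\cdots D_{i_pi_1}Q\big).
\end{equation}
Given the list, $S_p$ is computed from the table alone. For example, in the symmetric two-state model, $S_2$ is $N$ times the average of
$$(\delta_{a_ib_j}+\delta_{b_ia_j}-\delta_{a_ia_j}-\delta_{b_ib_j})^2$$
over $i<j$, where $\delta$ is the normalized Hamming distance.

To analyse $S_p$, let $e_\mu$ be the unit vector of state $\mu$, and put
$$Y_{is}=e_{\sigma_s(a_i)}-e_{\sigma_s(b_i)},\qquad G_i(s,t)=\tfrac12Y_{is}^\top QY_{it}.$$
Thus $G_i$ is a symmetric $N\times N$ matrix, which cannot be read from the table. Substituting $D_{ij}=N^{-1}\sum_sY_{is}Y_{js}^\top$ in (\ref{S}) gives
\begin{equation}\label{SG}
S_p=\frac{1}{N\binom mp}\sum_{i_1<\cdots<i_p}\tr(G_{i_1}G_{i_2}\cdots G_{i_p}).
\end{equation}
Let $v_j$ be the midpoint of the path from $a_j$ to $b_j$. We will use two facts.

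\medskip
\noindent{\bf Fact One:} Condition on all the rates, and on the states at all sites of $v_j$ and of the first $j-1$ pairs of a balanced list. Then $Y_{j1},\ldots,Y_{jN}$ are independent with mean zero, and $G_j(s,s)$ has mean $1-e^{-\xi_sl_j/\gamma}$.

\medskip
Indeed, every taxon in an earlier pair is equidistant from $a_j$ and $b_j$, so its path to them first meets their connecting path at $v_j$. By reversibility we may root the tree at $v_j$. If $\sigma_s(v_j)=\omega$, then $\sigma_s(a_j)$ and $\sigma_s(b_j)$ are conditionally independent, with the common distribution $w=\theta e_\omega+(1-\theta)\pi$, where $\theta=e^{-\xi_sl_j/(2\gamma)}$. Hence $Y_{js}$ has mean zero. Also $G_j(s,s)=1-Q_{\sigma_s(a_j)\sigma_s(b_j)}$ has mean $1-w^\top Qw$, which equals $1-\theta^2$ by (\ref{Q}). The purpose of $Q$ is to make this independent of $\omega$.

\medskip
\noindent{\bf Fact Two:} Under gamma rates,
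$$\EE\big[(1-e^{-\xi l_i/\gamma})(1-e^{-\xi l_j/\gamma})\big]=1-u_i-u_j+C_k(u_i,u_j),$$
where $C_k(u,v)=(u^{-1/k}+v^{-1/k}-1)^{-k}$. Moreover, $\partial C_k(u,v)/\partial k<0$ for all $u,v\in(0,1)$.

\medskip
The function $C_k$ is Clayton's copula \cite{cla}, and the formula says that $\phi_k(l_i+l_j)=C_k(u_i,u_j)$. For the sign, put $x=u^{-1/k}$, $y=v^{-1/k}$ and $z=x+y-1$. Then
$$\frac{\partial}{\partial k}\log C_k(u,v)=-\frac{z\log z-x\log x-y\log y}{z}.$$
This is negative because $t\log t$ is strictly convex and vanishes at $1$, while $x,y\in(1,z)$ and $x+y=1+z$.

We write
$$\Psi(k;u)=\binom m2^{-1}\sum_{i<j}\big(1-u_i-u_j+C_k(u_i,u_j)\big).$$
This will turn out to be the mean of $S_2$, and it varies with $k$ even when $J$ is held fixed. For instance, if every $u_i$ is $0.7$, it is about $0.170$ for $k=\frac12$ and $0.117$ for $k=2$.

\section{Results}

Our first result applies to every confounded pair on five or more taxa, whether or not it comes from the construction in \cite{ste}.

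\begin{theorem}\label{test}
Let $(\T,l,k)$ and $(\T',l',k')$ be confounded, with $n\geq5$.
\begin{itemize}
\item[(i)] They have a balanced list of $\lfloor (n-1)/2\rfloor$ pairs, and
$$\Delta:=|\Psi(k;u)-\Psi(k';u)|>0.$$
Consider the test that chooses the parameter set whose value of $\Psi$ is nearer to $S_2$. Under either parameter set, and for every $N$, it errs with probability at most
$$\frac{C}{\Delta^2}\Big(\frac1N+\frac1{n^2}\Big),$$
where $C$ depends only on $\pi$. If $0<f\leq l_{ab}\leq g$ for all distinct $a,b$, then $\Delta$ is at least a positive constant depending only on $\pi,k,k',f,g$.
\item[(ii)] With the two parameter sets fixed and equally likely, the smallest error probability of any pairwise test converges, as $N\to\infty$, to a limit strictly between $0$ and $\frac12$.
\end{itemize}
\end{theorem}

Next we drop the assumption that two candidates are given. Fix $0<f<g$ and $0<k_-<k_+$. Let $\mathcal P_n$ consist of all $(\T,l,k)$ on $n$ taxa with $k\in[k_-,k_+]$ and $f\leq l_{ab}\leq g$ for all distinct $a,b$. No clock is assumed, and interior edges may be arbitrarily short.

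\begin{theorem}\label{shape}
There are constants $c,C>0$, depending only on $\pi,f,g,k_-,k_+$, for which the following hold.
\begin{itemize}
\item[(i)] For every $n\geq5$,
$$\frac{c}{n^2}\ \leq\ \inf_{\hat k}\ \sup_{\mathcal P_n}\ \limsup_{N\to\infty}\ \EE(\hat k-k)^2\ \leq\ \frac{C}{n^2},$$
where the infimum is over all pairwise methods. The lower bound holds even for clock-like trees of known topology.
\item[(ii)] Suppose that $k\in[k_-,k_+]$, and that we are given a balanced list of $m\geq2$ pairs with all $l_i\in[f,g]$, in an otherwise arbitrary and unknown tree. Then there is a pairwise method with
$$\EE(\hat k-k)^2\leq C\Big(\frac1N+\frac1{m^2}\Big)\quad\text{for every }N.$$
No method has worst-case mean square error below $c/N$, even if it is given the alignment, the tree and the branch lengths.
\end{itemize}
\end{theorem}

With still more taxa, the gamma assumption is unnecessary. Fix $K\geq 1$, and let $\mathfrak D$ be the set of all distributions on $[0,\infty)$ with mean $1$ and second moment at most $K$. This allows discrete rate classes and invariable sites.

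\begin{theorem}\label{general}
Consider any sequence of trees and rate distributions $\D\in\mathfrak D$, each with a given balanced list of $m$ pairs having all $l_i\in[f,g]$. Suppose that $N\to\infty$ and $m\geq N^{1-o(1)}$. There is a pairwise method, depending only on the list and on $f,g,K$, whose output $\hat\D$ has L\'evy distance from $\D$ tending to zero in probability.
\end{theorem}

{\bf Remarks:} The construction in \cite{ste} attaches four clock-like subtrees to a fixed quartet. Keeping their heights fixed, and their interior vertices in their upper halves, gives confounded pairs with $\T\neq\T'$ for every $n$, with the same $f$ and $g$. By Theorem~\ref{test}(i), these are told apart with probability tending to $1$ as $n$ and $N$ grow, at any relative speed. Theorem~\ref{test}(ii) strengthens the negative conclusion of \cite{ste} for fixed $n$, since equal expectations alone do not exclude a consistent method. Theorem~\ref{shape}(ii) shows that on clock-like trees the table estimates $k$ at the same rate as the whole alignment once $n$ is of order $\sqrt N$.

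The list in Theorems~\ref{shape}(ii) and \ref{general} can often be found from the table. Suppose that the rooted tree is clock-like, with all edge lengths in $[f,g]$. A leaf whose parent has height $h\leq g$ is at distance $2h$ from the other leaves below that parent, and at least $2h+2f$ from the rest. Suppose also that $N$ exceeds a sufficiently large constant times $\log n$. By Hoeffding's inequality, the pairs of mutual nearest neighbours in the table are then exactly the cherries, except with probability $O(1/N)$. The cherries form a balanced list with $l_i\in[2f,2g]$. There are at least $2^{-g/f}n$ of them, since the maximal clades of height at most $g$ partition $X$, and each has between $2$ and $2^{g/f}$ leaves. For these trees, both upper bounds hold with $m$ of order $n$ and no prior knowledge of the topology.

\medskip
The proofs use three lemmas, which are established in the Appendix. The first shows that ambiguity in the shape parameter forces a long balanced list to exist.

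\begin{lemma}\label{twins}
Let $n\geq5$, and let $u$ be a symmetric function on pairs of distinct taxa with values in $(0,1)$. If $u^{-1/\kappa}$ satisfies the four-point condition for two different values of $\kappa>0$, then there is a balanced list of $\lfloor(n-1)/2\rfloor$ pairs.
\end{lemma}

The second shows that one table is enough to estimate the mean of $S_p$. It places no restriction on the branch lengths.

\begin{lemma}\label{moments}
For any $\D$, any balanced list and $2\leq p\leq m$,
$$\EE S_p=M_p(\D,l):=\binom mp^{-1}\sum_{i_1<\cdots<i_p}\EE\prod_{t=1}^p\big(1-e^{-\xi l_{i_t}/\gamma}\big),$$
and
$$\Var S_p\leq C_p\Big(\frac1N+\frac{N^{p-2}}{m^p}\Big),$$
where $C_p$ depends only on $p$ and $\pi$.
\end{lemma}

For the third, let $W(\sigma)$ be the vector of the indicators of the events $\{\sigma(a)=\mu,\ \sigma(b)=\nu\}$, over all pairs of taxa and all $\mu,\nu$. Thus $N\hat J=\sum_sW(\sigma_s)$. Let $V$ be the span of the differences $W(\sigma)-W(\sigma')$ over all site patterns. Its dimension $d$ is at most $r^2n^2/2$. Write $d_{\rm TV}$ for total variation distance.

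\begin{lemma}\label{gauss}
Consider two parameter sets with the same $J$, on trees that need not be binary. The corresponding covariance matrices $\Sigma,\Sigma'$ of $W$ are positive definite on $V$. As $N\to\infty$, the total variation distance between the two distributions of $\hat J$ converges to $d_{\rm TV}(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))$.
\end{lemma}

{\em Proof of Theorem~\ref{test}:}

\noindent Both $u^{-1/k}$ and $u^{-1/k'}$ satisfy the four-point condition, so Lemma~\ref{twins} supplies the list, with $m\geq n/3$. By Lemma~\ref{moments} and Fact Two, the two means of $S_2$ are $\Psi(k;u)$ and $\Psi(k';u)$. All the terms $C_k(u_i,u_j)-C_{k'}(u_i,u_j)$ have the same strict sign, so $\Delta>0$. If the distances lie in $[f,g]$, the $u_i$ lie in a fixed compact subset of $(0,1)$, and these terms are bounded away from zero. By Chebyshev's inequality, the test errs with probability at most $4\Var(S_2)/\Delta^2$. This proves (i).

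The smallest error probability in (ii) is $\frac12(1-d_{\rm TV})$, where the distance is between the two distributions of $\hat J$. Two Gaussian distributions with positive densities on $V$ are at distance less than $1$, so by Lemma~\ref{gauss} the limit is positive. To see that it is less than $\frac12$, note that $G_1(s,s)$ and $G_2(s,s)$ are affine functions of $W(\sigma_s)$. By Facts One and Two, their covariance is $C_k(u_1,u_2)-u_1u_2$, which changes when $k$ is replaced by $k'$. Hence $\Sigma\neq\Sigma'$. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{shape}:}

{\bf The upper bound in (ii):} Let $I$ be a compact subinterval of $(0,1)$ containing $\phi_\kappa(l)$ for all $\kappa\in[k_-,k_+]$ and $l\in[f,g]$. Replace each $\hat u_i$ by the nearest point of $I$; this does not increase its error. Let $\hat k$ minimize $|\Psi(\kappa;\hat u)-S_2|$ over $\kappa\in[k_-,k_+]$.

On $[k_-,k_+]\times I^2$, Fact Two gives $-\partial C_\kappa/\partial\kappa\geq c_0$ for some $c_0>0$, and the derivatives of $C_\kappa$ in its two arguments are bounded. Therefore, for a constant $L$,
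\begin{align*}
c_0|\hat k-k|&\leq|\Psi(\hat k;\hat u)-\Psi(k;\hat u)|\leq2|S_2-\Psi(k;\hat u)|\\
&\leq2|S_2-\Psi(k;u)|+\frac Lm\sum_i|\hat u_i-u_i|.
\end{align*}
Now square, take expectations, and use Lemma~\ref{moments} and $\EE(\hat u_i-u_i)^2\leq1/(4\gamma^2N)$.

{\bf The upper bound in (i):} Declare that $u_{ac}=u_{bc}$ whenever $|\hat u_{ac}-\hat u_{bc}|\leq N^{-1/3}$, and that $u_{ac}\neq u_{bc}$ otherwise. For any fixed parameter set, all these declarations are correct with probability tending to $1$. If they yield a balanced list of $\lfloor(n-1)/2\rfloor$ pairs, take the first such list in some fixed enumeration and use the estimator just described.

Otherwise, truncate every $\hat u_{ab}$ to $I$. Let $H(\kappa,\hat u)$ be the sum, over all quartets, of the difference between the two largest of the three sums in the four-point condition for $\hat u^{-1/\kappa}$. Let $\hat k$ minimize $H(\kappa,\hat u)$ over $[k_-,k_+]$.

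If the true $J$ has a balanced list of this length, then with probability tending to $1$ we use one fixed such list. Since $\hat k$ is bounded, the limit superior of its mean square error is $O(1/n^2)$ by (ii). If there is no such list, then with probability tending to $1$ we use the second rule. By Lemma~\ref{twins}, $k$ is then the only zero of $H(\cdot,u)$. As $H$ is continuous and $\hat u\to u$ in probability, $\hat k\to k$ in probability, and so in mean square.

{\bf The lower bounds:} Suppose that the data have distributions $P$ and $P'$ under two parameter sets with shapes $k$ and $\kappa$. Since $(x-k)^2+(x-\kappa)^2\geq(\kappa-k)^2/2$ for every $x$, any estimator has mean square error at least
\begin{equation}\label{twopoint}
\tfrac14(\kappa-k)^2\big(1-d_{\rm TV}(P,P')\big)
\end{equation}
under one of them. Take $k=(k_-+k_+)/2$.

For (ii), keep the tree and branch lengths fixed and put $\kappa=k+c_1/\sqrt N$. The relative entropy between the two gamma distributions is $O((\kappa-k)^2)$. For small $c_1$, Pinsker's inequality shows that the two distributions of $(\xi_1,\ldots,\xi_N)$ are within total variation distance $\frac12$. The same then holds for the alignments, and (\ref{twopoint}) gives the bound $c/N$.

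For (i), we begin with the star tree whose $n$ edges all have length $x=(f+g)/4$. For $\kappa$ near $k$, define $x(\kappa)$ by $\phi_\kappa(2x(\kappa))=\phi_k(2x)$. The star with edge length $x(\kappa)$ and shape $\kappa$ has the same $J$ for all such $\kappa$. Write $\EE_\kappa$ for its expectation and $\Sigma_\kappa$ for its covariance matrix of $W$. We claim that there is a constant $A$, \emph{independent of $n$}, such that for all $\kappa$ near $k$ and all $w\in V$,
\begin{equation}\label{compare}
|w^\top\Sigma_\kappa w-w^\top\Sigma_kw|\leq A|\kappa-k|\,w^\top\Sigma_kw.
\end{equation}

To prove this, let $F=w^\top(W-\EE_kW)$, which has mean zero for each $\kappa$. Its square is a sum of functions that each involve at most four taxa. Hence $\EE_\kappa[F^2\mid\xi]=R(\theta)$, where $\theta=e^{-\xi x(\kappa)/\gamma}$ and $R(\theta)=\sum_{j=0}^4\beta_j\theta^j$ is a polynomial that does not depend on $\kappa$ and is non-negative on $[0,1]$. The moments $\EE_\kappa\theta^j=\phi_\kappa(jx(\kappa))$ are smooth in $\kappa$, so
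$$|\EE_\kappa F^2-\EE_kF^2|\leq A_1|\kappa-k|\sum_{j}|\beta_j|.$$
Since $\theta$ has a density, $R\mapsto\EE_k|R(\theta)|$ is a norm on the five-dimensional space of polynomials of degree at most $4$. By equivalence of norms,
$$\sum_j|\beta_j|\leq A_2\,\EE_k|R(\theta)|=A_2\,\EE_kF^2.$$
Neither $A_1$ nor $A_2$ depends on $n$ or $w$, which proves (\ref{compare}).

Now put $\kappa=k+c_2/n$ and $\eta=Ac_2/n$. Choose $c_2$ small enough, independently of $n$, that (\ref{compare}) applies, $\kappa\leq k_+$, $f<2x(\kappa)<g$ and $\eta\sqrt d\leq\frac12$. The eigenvalues $\lambda$ of $\Sigma_k^{-1}\Sigma_\kappa$ on $V$ satisfy $|\lambda-1|\leq\eta\leq\frac12$. The relative entropy between the two Gaussian distributions is therefore
$$\tfrac12\sum_\lambda(\lambda-1-\log\lambda)\leq\tfrac12d\eta^2\leq\tfrac18,$$
and their total variation distance is at most $\frac14$.

Finally, replace the star with shape $k$ by a binary clock-like tree whose interior vertices all have heights very close to $x$. Obtain its partner with shape $\kappa$ from (\ref{height}). These two parameter sets are confounded and belong to $\mathcal P_n$. Their covariance matrices can be made arbitrarily close to the positive definite matrices $\Sigma_k$ and $\Sigma_\kappa$, so we may assume that the two Gaussian distributions are within distance $\frac12$. Lemma~\ref{gauss} and (\ref{twopoint}) now give the lower bound $c_2^2/(8n^2)$. \hfill$\Box$

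\medskip
{\em Proof of Theorem~\ref{general}:}

\noindent The set $\mathfrak D$ is weakly compact, because the bound on the second moment gives tightness and uniform integrability. Let $(\hat\D,\hat l)$ minimize the continuous function
$$\Gamma(\D',l')=\frac1m\sum_i|\hat u_i-\phi_{\D'}(l'_i)|+\sum_{p=2}^m2^{-p}\min\{1,|S_p-M_p(\D',l')|\}$$
over $\mathfrak D\times[f,g]^m$. Our hypothesis gives $N^{p-2}/m^p\to0$ for each fixed $p$. By Lemma~\ref{moments}, $\Gamma(\D,l)\to0$ in probability at the true parameters. By the triangle inequality, the quantity
\begin{equation}\label{disc}
\frac1m\sum_i|\phi_\D(l_i)-\phi_{\hat\D}(\hat l_i)|+\sum_{p=2}^m2^{-p}|M_p(\D,l)-M_p(\hat\D,\hat l)|
\end{equation}
is at most $2\Gamma(\D,l)$. It therefore suffices to prove a deterministic statement: along any sequence for which $m\to\infty$ and (\ref{disc}) tends to zero, the distance between $\D$ and $\hat\D$ tends to zero.

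By compactness, we may pass to a subsequence on which $\D\to\D_1$, $\hat\D\to\D_2$, and the empirical distribution of the points $(l_i,\hat l_i)$ converges to a measure $\zeta$ on $[f,g]^2$. We must show that $\D_1=\D_2$. Let $\xi^{(1)}$ and $\xi^{(2)}$ have these two distributions, and put
$$h_1(t)=\int(1-e^{-tx/\gamma})\,d\zeta(x,y),\qquad h_2(t)=\int(1-e^{-ty/\gamma})\,d\zeta(x,y).$$
Allowing repeated indices in the average that defines $M_p$ changes it by at most $p^2/m$. Hence $M_p(\D,l)\to\EE h_1(\xi^{(1)})^p$ and $M_p(\hat\D,\hat l)\to\EE h_2(\xi^{(2)})^p$. The variables $h_1(\xi^{(1)})$ and $h_2(\xi^{(2)})$ thus take values in $[0,1]$ and have the same moments of every order $p\geq2$, so they have the same distribution. The first sum in (\ref{disc}) shows that $\phi_{\D_1}(x)=\phi_{\D_2}(y)$ on the support of $\zeta$.

Choose $(x,y)$ in this support to maximize $\rho=y/x$. Then $h_2(t)\leq h_1(\rho t)$ for all $t\geq 0$. As $h_1$ is strictly increasing, $\xi^{(1)}$ is stochastically dominated by $\rho\xi^{(2)}$. However,
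$$\EE e^{-\xi^{(1)}x/\gamma}=\phi_{\D_1}(x)=\phi_{\D_2}(y)=\EE e^{-\rho\xi^{(2)}x/\gamma},$$
and the exponential is strictly monotone. So $\xi^{(1)}$ and $\rho\xi^{(2)}$ have the same distribution. Comparing means gives $\rho=1$, and hence $\D_1=\D_2$. \hfill$\Box$

\section{Concluding comments}

The limitation found in \cite{ste} cannot be overcome by longer sequences, but it can be overcome by more taxa without going beyond pairwise comparisons. The two alternatives complement each other: either the expected table determines the shape parameter, or it contains so many exact ties that the noise can be measured. A biologist who finds two trees that both appear to fit perfectly can therefore choose between them by asking which predicts the right size for the residuals. We have not tried to optimize constants. Also, because the method reads a variance, it relies on the independence of sites more heavily than ordinary distance corrections do.

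For clock-like trees, the bound $1/N+1/n^2$ is matched by our lower bounds when $N\leq n^2$, and in the limit $N\to\infty$. We have not proved a matching lower bound for every $N$ in between. Similarly, Lemma~\ref{moments} shows that $M_p$ can be estimated once $N$ is large and $m$ is much larger than $N^{1-2/p}$. This exponent is optimal for estimating the spectral moments of a covariance matrix \cite{kon,li}, but for $p\geq3$ we do not know whether it is optimal here. Finally, no matrix satisfying (\ref{Q}) exists for two states with unequal frequencies, so that case would need a different statistic.

\section{Appendix}
{\bf Proofs of Lemmas~\ref{twins}, \ref{moments} and \ref{gauss}.}

\medskip
{\em Proof of Lemma~\ref{twins}.}
Let $\tau=u^{-1/\kappa}$ for the larger of the two values of $\kappa$. Then $\tau$ and $F(\tau)$ both satisfy the four-point condition, where $F(t)=t^\rho$ for some $\rho>1$. Call two taxa \emph{twins} if they have the same $\tau$--value with every other taxon. It is enough to show that twins exist whenever $n\geq5$. We can then put them last in the list, delete them, and repeat. When three or four taxa remain, any two of them can serve as the first pair.

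Adding a large constant to $\tau$ makes all triangle inequalities strict. By the tree-metric theorem \cite{sem}, the result is the path metric of a tree with leaf set $X$, not necessarily binary. Let $a,b$ be leaves with a common neighbour. For distinct $c,d\notin\{a,b\}$,
\begin{equation}\label{cherry}
\tau_{ab}+\tau_{cd}\leq\tau_{ac}+\tau_{bd},
\end{equation}
and $\epsilon=\tau_{bc}-\tau_{ac}$ does not depend on $c$. If $\epsilon=0$ then $a,b$ are twins, so by symmetry we may suppose that $\epsilon>0$.

Put $t=\tau_{ab}$ and $y_c=\tau_{ac}$. If $y_c<y_d$, strict convexity gives
$$F(y_c)+F(y_d+\epsilon)>F(y_d)+F(y_c+\epsilon).$$
The four-point condition for $F(\tau)$ on $\{a,b,c,d\}$ then forces
\begin{equation}\label{forced}
F(t)+F(\tau_{cd})=F(y_c)+F(y_d+\epsilon)\qquad\text{whenever }y_c<y_d.
\end{equation}

{\bf The case of a repeated value of $y$:} Let $U\subseteq X\setminus\{a,b\}$ consist of all the taxa with this value, and choose distinct $c,c'\in U$ to minimize $\tau_{cc'}$. They have the same $\tau$--values with $a$ and with $b$, and by (\ref{forced}) with every other taxon outside $U$. For any other $z\in U$, the four-point condition on $\{a,c,c',z\}$ says that the two largest of $\tau_{cc'},\tau_{cz},\tau_{c'z}$ are equal. As $\tau_{cc'}$ is smallest, $\tau_{cz}=\tau_{c'z}$. So $c,c'$ are twins.

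{\bf The case of distinct values of $y$:} Since $n\geq5$, we can label three taxa $1,2,3$ so that $y_1<y_2<y_3$, with $y_1$ the smallest and $y_3$ the largest of all the values. If $t=y_1$, then (\ref{forced}) shows that $b$ and $1$ are twins. If $t=y_3+\epsilon$, it shows that $a$ and $3$ are twins. We exclude the remaining possibilities.

If $y_1<t<y_3+\epsilon$, put $t'=y_1+y_3+\epsilon-t$. Then $\tau_{13}\leq t'$ by (\ref{cherry}), so
$$F(t)+F(\tau_{13})\leq F(t)+F(t')<F(y_1)+F(y_3+\epsilon),$$
contrary to (\ref{forced}).

For the other two possibilities, note that (\ref{forced}) gives
\begin{align*}
F(\tau_{13})-F(\tau_{12})&=F(y_3+\epsilon)-F(y_2+\epsilon)>0,\\
F(\tau_{23})-F(\tau_{13})&=F(y_2)-F(y_1)>0.
\end{align*}
If $t<y_1$, then (\ref{forced}) also gives $\tau_{12}>y_2+\epsilon$ and $\tau_{13}>y_1$. A strictly convex increasing function achieves a given increment over a shorter interval when it starts further to the right. Hence $\tau_{13}-\tau_{12}<y_3-y_2$ and $\tau_{23}-\tau_{13}<y_2-y_1$, that is,
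$$y_3+\tau_{12}>y_2+\tau_{13}>y_1+\tau_{23}.$$
If $t>y_3+\epsilon$, then $\tau_{12}<y_2+\epsilon$ and $\tau_{13}<y_1$, and both of the displayed inequalities are reversed. In either case the three sums are distinct, which contradicts the four-point condition for $\tau$ on $\{a,1,2,3\}$. \hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{moments}.}
Let $\G_j$ be the $\sigma$-field generated by all the rates and by the sequences of the first $j$ pairs. Let $\Lambda_j$ be the diagonal $N\times N$ matrix with entries $1-e^{-\xi_sl_j/\gamma}$, and put $Z_j=G_j-\Lambda_j$. Let $q$ be the operator norm of $Q$, so that $|G_j(s,t)|\leq q$. For a random matrix $A$, write $\|A\|=(\EE\tr A^\top A)^{1/2}$.

Under the conditioning in Fact One, the entries $Z_j(s,t)$ with $s\leq t$ have mean zero and variance at most $q^2$. They are also uncorrelated. Indeed, two diagonal entries are independent, and any other product of two distinct entries is linear in some $Y_{js}$. Consequently $\EE[Z_j\mid\G_{j-1}]=0$, and for every $\G_{j-1}$--measurable matrix $A$,
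\begin{equation}\label{Z}
\|AZ_j\|\leq q\sqrt N\,\|A\|,\qquad\EE(\tr AZ_j)^2\leq2q^2\|A\|^2.
\end{equation}

Define
$$P_j^{(h)}=\sum_{i_1<\cdots<i_h\leq j}G_{i_1}\cdots G_{i_h},\qquad L_j^{(h)}=\sum_{j<i_1<\cdots<i_h\leq m}\Lambda_{i_1}\cdots\Lambda_{i_h},$$
with both equal to the identity when $h=0$. For $h\geq1$,
$$P_j^{(h)}=\sum_{i\leq j}P_{i-1}^{(h-1)}\Lambda_i+\sum_{i\leq j}P_{i-1}^{(h-1)}Z_i.$$
The entries of $\Lambda_i$ lie in $[0,1]$, and the terms of the second sum are martingale differences, hence orthogonal. Put $B=m+q\sqrt{Nm}$. By (\ref{Z}) and induction on $h$,
\begin{equation}\label{P}
\|P_j^{(h)}\|\leq\sqrt N\,B^h\quad\text{for all }j.
\end{equation}

Let $T=\tr P_m^{(p)}$, so that $S_p=T/(N\binom mp)$ by (\ref{SG}). Conditioning successively from the largest index downwards shows that $\EE[T\mid\G_j]$ is obtained from $T$ by replacing every $G_i$ with $i>j$ by $\Lambda_i$. Therefore
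$$\EE[T\mid\G_j]-\EE[T\mid\G_{j-1}]=\tr(A_jZ_j),\qquad A_j=\sum_{h=0}^{p-1}L_j^{(p-1-h)}P_{j-1}^{(h)}.$$
The matrix $L_j^{(h)}$ is diagonal with entries in $[0,m^h]$, so (\ref{P}) gives $\|A_j\|\leq p\sqrt NB^{p-1}$. Summing the variances of the $m$ martingale increments, and using (\ref{Z}) and $\binom mp\geq(m/p)^p$, we obtain
$$\EE\big(S_p-\EE[S_p\mid\G_0]\big)^2\leq\frac{2q^2p^{2p+2}}{Nm}\Big(1+q\sqrt{N/m}\Big)^{2p-2}.$$
This is at most a constant, depending on $p$ and $q$, times $1/(Nm)+N^{p-2}/m^p$. Finally,
$$\EE[S_p\mid\G_0]=\frac1N\sum_{s=1}^N\binom mp^{-1}\sum_{i_1<\cdots<i_p}\prod_{t=1}^p\big(1-e^{-\xi_sl_{i_t}/\gamma}\big)$$
is an average of $N$ independent variables in $[0,1]$, each with mean $M_p(\D,l)$. Its variance is at most $1/(4N)$, and the lemma follows. \hfill$\Box$

\medskip
{\em Proof of Lemma~\ref{gauss}.}
Since pendant edges have positive length, every site pattern has positive probability under both parameter sets. It follows that $\Sigma$ and $\Sigma'$ are positive definite on $V$. Fix a pattern $\sigma_0$. The integer vectors $W(\sigma)-W(\sigma_0)$ generate a lattice in $V$, which we identify with $\mathbb Z^d$ by choosing a basis. Under either parameter set, the vectors $W(\sigma_s)-W(\sigma_0)$ are independent, identically distributed and bounded, and their support contains $0$ and generates $\mathbb Z^d$. Their mean $\beta$ is the same for both sets. Their sum $W_N$ determines $\hat J$, and conversely.

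For such vectors, the lattice local limit theorem (\cite{bha}, Section 22) states that
$$\sup_{z\in\mathbb Z^d}\Big|N^{d/2}\,\PP(W_N=z)-g_\Sigma\Big(\frac{z-N\beta}{\sqrt N}\Big)\Big|\to0,$$
where $g_\Sigma$ is the centred Gaussian density with the covariance of one summand. The same holds with $\Sigma'$ under the second parameter set. For fixed $R$, the sum of $|\PP(W_N=z)-\PP'(W_N=z)|$ over $|z-N\beta|\leq R\sqrt N$ therefore converges to the integral of $|g_\Sigma-g_{\Sigma'}|$ over the ball of radius $R$. By Chebyshev's inequality, the remaining terms contribute $O(R^{-2})$, uniformly in $N$. Letting $R\to\infty$ completes the proof. \hfill$\Box$

\end{document}
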